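# Win-Lose Games with Equilibrium Probabilities as Small as $2^{-(n-O(\log n))!}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge100$ we construct an $n$-player, 2-action game with payoffs in $\{0,1\}$ whose only Nash equilibrium is fully mixed, has no probability expressible by radicals, and gives one action a probability below $2^{-(n-O(\log n))!}$. This is optimal up to the $O(\log n)$ term: every game of this format with payoffs in $\{0,1,2\}$ has an equilibrium whose nonzero probabilities are at least $2^{-(n+2)!}$. For fixed $n\ge3$ and payoffs in $\{0,\dots,M\}$, the smallest nonzero probability that the unique equilibrium of a 2-action game can have lies between $\Omega(M^{-n!})$ and $O(M^{-(n-1)!})$.

*Keywords:* Nash equilibrium, win-lose game, bit length, irradical

*2020 MSC:* 91A06, 91A10

## 1. Introduction

A 2-player game with integer payoffs always has a Nash equilibrium (NE) whose bit length is polynomial in the size of the game. With more players, equilibria can be much harder to write down. Orzech and Rinard (2025) gave, for every $n\ge4$, an $n$-player, 2-action game with payoffs in $\{0,1,2\}$ and a unique NE whose probabilities are all *irradical*, that is, algebraic but not expressible by radicals. They observed that playing such a NE seems to call for polynomials with very large degrees and coefficients. Their own games use a fixed finite list of probabilities, whatever the value of $n$. Their later work (Orzech and Rinard, 2026) makes the degrees large, with no bound on the integer payoffs.

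This paper keeps the payoffs small and asks how close to $0$ a probability can be forced to be. The answer also tells us how large the coefficients can be forced to be. All games below have 2 actions per player, and logarithms are in base 2. Let
$$h(n)=\lfloor n-12\log n\rfloor-16 .$$
For every $n\ge100$ we construct an $n$-player game $W_n$ such that (Proposition 4.5):

1. its payoffs are in $\{0,1\}$;
2. it has exactly one NE;
3. this NE is fully mixed;
4. all probabilities in this NE are irradical; and
5. one of them is smaller than $2^{-h(n)!}$.

By (5), every nonzero integer polynomial that vanishes at this probability has a coefficient with more than $h(n)!$ bits, whether or not it is the minimal polynomial. An exact sampler that uses fair coins must toss more than $h(n)!$ of them before it can output the rare action (Proposition 4.6).

The payoff table has $N=n2^n$ entries, and $h(n)!=N^{(1-o(1))\log\log N}$. So the number of leading zeros of the rare probability is superpolynomial in the size of the full normal form. For example, $W_{200}$ has fewer than $10^{63}$ payoff entries, and its rare probability has more than $10^{142}$ leading binary zeros.

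The usual way to force a small probability is to copy a strategy to further players and multiply the copies. This spends new players on every multiplication and yields $2^{O(n)}=N^{O(1)}$ leading zeros. We instead reuse the same players in all the multiplications. The simplest case of the idea is
$$\sum_j w_j=0\quad\Longrightarrow\quad\Big(\sum_j j\,w_j\Big)^2=-\sum_{j<k}(k-j)^2w_jw_k .$$
The right side is multilinear, so it can serve as an expected payoff. More generally, once enough moments of $w$ are negligible, a Hankel determinant gives a multilinear expression for a high power of the next moment. We let player $i$ take an $i$-th power in this way, for $i=2,\dots,n-1$. The resulting game turns a payoff parameter $\varepsilon$ into a probability at most $\varepsilon^{(n-1)!}$ (Proposition 3.3). We then spend $O(\log n)$ players on reducing the payoffs to $\{0,1\}$ and making all probabilities irradical.

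We also show that little room is left. Every game with $n\ge3$ players and payoffs in $\{0,\dots,M\}$ has a NE whose nonzero probabilities are at least $((2n)^nM)^{-n!}$ (Proposition 3.4). Let $\mu(n,M)$ be the smallest nonzero equilibrium probability among all such games with a unique NE, and let $C_n=2n(20n)^{2n^2}$. Our results give
$$2^{-(n+2)!}\le\mu(n,2)\le\mu(n,1)<2^{-h(n)!}\qquad(n\ge100),$$
$$\big((2n)^nM\big)^{-n!}\le\mu(n,M)\le\big(M/(2C_n)\big)^{-(n-1)!}\qquad(n\ge3,\ M\ge C_n).$$
The exponents differ by $O(\log n)$ players in the first line and by one player in the second. We do not close these two gaps.

Irradicality can be imposed on all players at once, but property (5) cannot. Suppose that $k$ players must each have a probability at most $p$ in a game satisfying (1)–(4), and that $r=n-k\ge\max\{100,\log\log n\}$. Then the smallest possible $p$ satisfies
$$\log\log(1/p)=r\log r+O(r)$$
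(Propositions 5.1 and 5.2). What matters is thus the number of remaining players.

Several earlier results are related. The closest constructions we know use repeated squaring. Etessami and Yannakakis (2010) use it to show that, with a constant number of players and many actions, profiles with doubly exponentially small regret can be far from every NE. Anagnostides et al. (2025) extend this to potential games. For 2-action games, the gadgets of Vigeral and Viossat (2016, Lemma 4) compute $x^{2^{q-1}}$ with $2q$ players, which gives probabilities $2^{-2^{\Theta(n)}}$.

A second line of work concerns degrees. A generic game has at most $!n$ fully mixed NEs, where $!n$ is the derangement number (McKelvey and McLennan, 1997). Orzech and Rinard (2026) obtain unique NEs of degree $!n$ for $n\ge4$. They perturb a cyclic matching pennies game, whose 3-player version is due to Jordan (1993), near the profile $(\frac12,\dots,\frac12)$. We use the same cycle to obtain uniqueness, but our equilibrium lies extremely close to the boundary.

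Finally, we borrow several algebraic ideas. Chains of powers are the standard extremal examples for the gap theorem of Canny (1988). Our expansion of Hankel determinants is Heine's classical formula (see Szegő, 1975). That products of distinct linear forms can span all forms of a given degree is known in coding theory (Tohăneanu, 2010). Encoding payoffs in binary through a subgame that generates powers of 2 goes back to Abbott, Kane and Valiant (2005), for two players. Proposition 3.4 combines a Sylvester-type matrix (Sturmfels and Zelevinsky, 1994) with the perturbation method of Canny (1990), which Hansen et al. (2012) applied to stochastic games.

**Paper organization.** Section 2 fixes notation and collects the algebra we need. Section 3 constructs games with large payoffs for all $n\ge3$ and proves the general bound. Section 4 constructs $W_n$. Section 5 treats many rare actions at once.

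## 2. Setup and lemmas

Each player has actions $0$ and $1$. A mixed profile is a point $x\in[0,1]^n$, where $x_i$ is the probability that player $i$ plays $0$. The *probabilities* of $x$ are the numbers $x_i$ and $1-x_i$. If $x_i\in(0,1)$, the *odds* of player $i$ are $x_i/(1-x_i)$. A game is *win-lose* if its payoffs are in $\{0,1\}$.

The *advantage* $f_i(x)$ is the expected payoff of player $i$ from action $0$ minus that from action $1$. It is multilinear (of degree at most 1 in each variable) and does not involve $x_i$. Conversely, any such polynomials define a game: at each pure profile of the others, pay player $i$ the amount $\max\{f_i,0\}$ for action $0$ and $\max\{-f_i,0\}$ for action $1$. If the values of the $f_i$ at pure profiles are integers in $[-M,M]$, these payoffs are in $\{0,\dots,M\}$. We specify all games through their advantages.

The next lemma restates the definition of a NE.

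**Lemma 2.1.** *A profile $x$ is a NE if and only if for every $i$,*
$$f_i(x)>0\Rightarrow x_i=1,\qquad f_i(x)<0\Rightarrow x_i=0. \tag{1}$$

By Nash's theorem every game has a NE, so in uniqueness proofs we only show that there is at most one.

### 2.1. Algebra background

The numbers expressible by radicals form a field that is closed under taking roots. Hence, for an algebraic $x\in(0,1)$, if one of $x$, $1-x$ and $x/(1-x)$ is irradical then all three are. Also, if $\alpha$ is irradical, $c\ne0$ is expressible by radicals and $e\ge1$ is an integer, then $c\alpha^e$ is irradical.

The polynomial $y^6-y-1$ is irreducible (Selmer, 1956) and has the unsolvable Galois group $S_6$ (Osada, 1987). Its roots are therefore irradical. Let $\xi$ be the unique solution of $\xi=1-\xi^6$ in $[0,1]$. Then $-\xi$ is one of these roots and $\frac12<\xi<\frac45$. So
$$\alpha=\xi/(1-\xi)\in(1,4)$$
is irradical.

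For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase when a variable is set to $0$ or $1$. If $P\ne0$ has integer coefficients and a root $y\in(0,1]$, then
$$y\ge1/\|P\|. \tag{2}$$
Indeed, after dividing by a power of the variable we may assume $P(0)\neq0$, and then $1\le|P(0)|=|P(0)-P(y)|\le y\|P\|$.

We eliminate variables with the following determinant. For $d\ge0$, let $U_d$ be the space of polynomials in $z_1,\dots,z_d$ with degree at most $j-1$ in each $z_j$. Let $V_d$ be the space of those with degree at most $j$ in each $z_j$. Given multilinear $g_0,\dots,g_d$, consider the linear map
$$U_d^{\,d+1}\to V_d,\qquad (A_0,\dots,A_d)\mapsto\sum_iA_ig_i .$$
Both spaces have dimension $(d+1)!$. Let $R(g_0,\dots,g_d)$ be the determinant of this map in the monomial bases. Each column of its matrix consists of the coefficients of one $g_i$, padded with zeros.

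**Lemma 2.2.** *(a) If $g_0,\dots,g_d$ have a common zero, then $R=0$.*

*(b) If $g_i=\kappa_i\prod_{j=1}^d(z_j+c_i)$ with all $\kappa_i\ne0$ and the $c_i$ distinct, then $R\ne0$.*

*Proof.* In (a), the constant $1$ is not in the image.

For (b) we prove injectivity by induction on $d$. The case $d=0$ is clear. Suppose $\sum_iA_ig_i=0$, fix $k$, and set $z_d=-c_k$. Then $g_k$ vanishes, and the other $d$ polynomials have the form in (b) with $d-1$ variables. By induction, $A_i$ vanishes identically on $z_d=-c_k$ for all $i\ne k$. So each $A_i$ vanishes at $d$ distinct values of $z_d$. Its degree in $z_d$ is at most $d-1$, so $A_i=0$. ∎

Only Section 5 uses the next bound. It is Theorem 1.1 of Jeronimo, Perrucci and Tsigaridas (2013), applied to a cube.

**Lemma 2.3.** *Let $r\ge2$ and let $d\ge2$ be even. Suppose $g\in\mathbb Z[z_1,\dots,z_r]$ has degree at most $d$ and coefficients at most $H$ in absolute value, where $H\ge6r$. If $g>0$ on $[0,1]^r$, then*
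$$\min_{[0,1]^r}g\ \ge\ \big(2^{4-r/2}Hd^r\big)^{-r2^rd^r}.$$

## 3. Three players and up

Fix $n\ge3$ and $\varepsilon\in(0,1]$. Let $\lambda=2^{-\lceil\log(10n)\rceil}$, so that $\frac1{20n}<\lambda\le\frac1{10n}$. We work with a vector $w=(w_2,\dots,w_{n+1})$ in the cube $[-1,1]^n$. For a univariate polynomial $p(z)$ put
$$L(p)=\sum_{j=2}^{n+1}\lambda^{j-2}p(j)\,w_j .$$
For $1\le i\le n$ define the linear form
$$t_i=\lambda^{1-i}L\left(\binom{z-2}{i-1}\right)=w_{i+1}+\sum_{e=1}^{n-i}\binom{i-1+e}{e}\lambda^e\,w_{i+1+e}.$$
In particular $t_n=w_{n+1}$. Since $\binom{i-1+e}{e}\lambda^e\le(n\lambda)^e\le10^{-e}$, every real vector $w$ satisfies
$$|t_i(w)-w_{i+1}|\le\tfrac19\max_{j>i+1}|w_j|\qquad(1\le i\le n-1). \tag{3}$$
For $2\le i\le n-1$ define
$$P_i(w)=(-1)^{i(i-1)/2}\,\lambda^{n^2}\det\Big(L\big((z-i)z^{a+b}\big)\Big)_{0\le a,b\le i-1}.$$

Now substitute $w_j=2x_j-1$ for $2\le j\le n$, and $w_{n+1}=\varepsilon$. Define the $n$-player game $\Gamma_n(\varepsilon)$ by
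$$
\begin{aligned}
f_1&=t_1,\\
f_i&=t_i-P_i\qquad(2\le i\le n-1),\\
f_n&=\lambda t_2-(n-2)t_1-x_1 .
\end{aligned}
$$
The form $t_i$ involves only the $w_j$ with $j>i$. The form $\lambda t_2-(n-2)t_1=L(z-n)$ does not involve $w_n$. Together with Lemma 3.1(a) below, this shows that the $f_i$ are valid advantages.

For example, when $n=3$,
$$f_1=w_2+\lambda w_3+\lambda^2\varepsilon,\qquad f_2=w_3+2\lambda\varepsilon+2\lambda^{12}\varepsilon w_3,\qquad f_3=\lambda^2\varepsilon-w_2-x_1 .$$
Their common zero has $x_1=4\lambda^{14}\varepsilon^2/(1+2\lambda^{12}\varepsilon)$.

**Lemma 3.1.** *Let $2\le i\le n-1$.*

*(a) $P_i$ is multilinear and does not involve $w_i$. Its coefficients are integer multiples of $\lambda^{2n^2}$.*

*(b) For $w,w'\in[-1,1]^n$ we have $|P_i(w)|\le\frac1{10}$ and $|P_i(w)-P_i(w')|\le\frac1{10}\|w-w'\|_\infty$.*

*(c) If $t_1(w)=\dots=t_i(w)=0$, then $P_i(w)=c_i\,t_{i+1}(w)^i$, where $c_i=\lambda^{n^2}(i!\lambda^i)^i\in(0,\frac1{10}]$.*

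*Proof.* The matrix in the definition of $P_i$ is $VDV^{\mathsf T}$. Here $V=(j^a)$ has rows $0\le a\le i-1$ and columns $2\le j\le n+1$, and $D$ is diagonal with entries $\lambda^{j-2}(j-i)w_j$. The Cauchy–Binet and Vandermonde formulas give
$$\det(VDV^{\mathsf T})=\sum_{\substack{S\subseteq\{2,\dots,n+1\}\\|S|=i}}\ \prod_{\substack{j,k\in S\\j<k}}(k-j)^2\ \prod_{j\in S}\lambda^{j-2}(j-i)w_j .$$
Terms with $i\in S$ vanish. Each term has an integer coefficient times a power of $\lambda$ with exponent at most $n(n-1)/2$. Since $1/\lambda$ is an integer, (a) follows.

The sum has at most $2^n$ terms, each with coefficient at most $n^{i^2}$ in absolute value. So
$$\|P_i\|\le2^nn^{(n-1)^2}(10n)^{-n^2}\le\frac1{10n}.$$
On the cube, a multilinear monomial is bounded by $1$ and is $n$-Lipschitz in the maximum norm. This gives (b).

For (c), the hypothesis says that $L$ vanishes on all polynomials of degree at most $i-1$. So $L$ takes the same value on every monic polynomial of degree $i$, namely
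$$L\left(i!\binom{z-2}{i}\right)=i!\lambda^it_{i+1}.$$
The matrix entries with $a+b<i-1$ are therefore $0$, and those with $a+b=i-1$ equal $i!\lambda^it_{i+1}$. Hence the determinant is $(-1)^{i(i-1)/2}(i!\lambda^it_{i+1})^i$. Finally $i!\lambda^i\le1$, so $c_i\le\lambda^{n^2}\le\frac1{10}$. ∎

In equilibrium the forms $t_1,\dots,t_i$ will be small but not all zero. The next lemma shows that the resulting error is harmless.

**Lemma 3.2.** *Let $w\in[-1,1]^n$ satisfy $w_{n+1}=\varepsilon$, $|t_1|\le|t_2|$, and $t_i=P_i(w)$ for $2\le i\le n-1$. Then $0<t_2\le\varepsilon^{(n-1)!}$.*

*Proof.* Here $t_i$ stands for $t_i(w)$. By Lemma 3.1(b) and $t_n=\varepsilon$, we have $|t_i|\le1$ for $2\le i\le n$.

Suppose that $2\le i\le n-1$ and $|t_1|\le\dots\le|t_i|$, as is the case for $i=2$. Define $w'$ by keeping $w'_j=w_j$ for $j\ge i+2$, and choosing $w'_{i+1},w'_i,\dots,w'_2$ in turn so that $t_i(w')=t_{i-1}(w')=\dots=t_1(w')=0$. By (3), each new coordinate has absolute value at most $\frac19$, so $w'$ is in the cube. Also $t_{i+1}(w')=t_{i+1}$.

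The norm $\|w-w'\|_\infty$ is attained at a coordinate $k+1$ with $k\le i$. Applying (3) to $w-w'$ gives
$$|t_i|\ge|t_k|=|t_k(w-w')|\ge\tfrac89\|w-w'\|_\infty .$$
By Lemma 3.1(b,c),
$$\big|t_i-c_it_{i+1}^{\,i}\big|=|P_i(w)-P_i(w')|\le\tfrac18|t_i| .$$
So $t_i$ and $t_{i+1}^{\,i}$ are both positive, both zero or both negative. Moreover
$$|t_i|\le\tfrac87c_i|t_{i+1}|^i\le|t_{i+1}|^i\le|t_{i+1}| .$$
By induction these conclusions hold for all $2\le i\le n-1$.

Since $t_n=\varepsilon>0$, the numbers $t_{n-1},\dots,t_2$ are all positive, and
$$t_2\le t_3^{\,2}\le t_4^{\,2\cdot3}\le\dots\le t_n^{\,(n-1)!}. \qquad∎$$

**Proposition 3.3.** *For $n\ge3$ and $\varepsilon\in(0,1]$, the game $\Gamma_n(\varepsilon)$ has a unique NE $x$. It is fully mixed, and*
$$x_1\le\lambda\,\varepsilon^{(n-1)!}.$$
*If $\varepsilon=1/Q$ for a positive integer $Q$, then a positive multiple of the game has payoffs in $\{0,\dots,C_nQ\}$, where $C_n=2n(20n)^{2n^2}$.*

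*Proof.* Let $1\le i\le n-1$. By (3) and Lemma 3.1(b), the function $f_i-w_{i+1}$ is bounded by $\frac14$ on the cube and is $\frac14$-Lipschitz in $w$. So in any NE $x$,
$$x_{i+1}\in\{0,1\}\ \Rightarrow\ x_i=x_{i+1}. \tag{4}$$
Also $|\lambda t_2|\le\frac1{30}\cdot\frac{10}9=\frac1{27}$. We exclude pure strategies in four cases.

**Case 1: $x_j=1$ for some $j\ge2$.** By (4), $x_2=x_1=1$. Then $t_1\ge\frac89$, so $f_n<0$ and $x_n=0$. Now (4) gives $x_1=0$, a contradiction.

**Case 2: $x_j=0$ for some $j\ge2$.** By (4), $x_2=x_1=0$. Then $t_1\le-\frac89$, so $f_n>0$ and $x_n=1$. Now (4) gives $x_1=1$, a contradiction.

Thus players $2,\dots,n$ mix, and $f_2=\dots=f_n=0$. In particular $x_1=\lambda t_2-(n-2)t_1$.

**Case 3: $x_1=1$.** Then $t_1=f_1\ge0$, so $x_1\le\lambda t_2<1$, a contradiction.

**Case 4: $x_1=0$.** Then $t_1=f_1\le0$ and $(n-2)t_1=\lambda t_2$. So $|t_1|\le|t_2|$, and Lemma 3.2 gives $t_2>0$. Hence $t_1>0$, a contradiction.

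Every NE is therefore fully mixed. So $t_1=0$ and $x_1=\lambda t_2$, and Lemma 3.2 gives the bound on $x_1$.

Suppose $w$ and $w'$ come from two NEs. The equations $f_1=\dots=f_{n-1}=0$ and the Lipschitz bound give $\|w-w'\|_\infty\le\frac14\|w-w'\|_\infty$. So $w=w'$, and $x_1=\lambda t_2$ is also the same in both.

Finally, each $f_i$ is multilinear in $(x_1,w)$, has coefficients in $\lambda^{2n^2}\mathbb Z$, and is at most $2n$ in absolute value at every profile. For $\varepsilon=1/Q$, the values of $Q\lambda^{-2n^2}f_i$ at pure profiles are thus integers in $[-C_nQ,C_nQ]$. ∎

For $M\ge C_n$, the choice $Q=\lfloor M/C_n\rfloor\ge M/(2C_n)$ gives the upper bound on $\mu(n,M)$ stated in the introduction. We end the section by showing that the exponent $(n-1)!$ cannot be raised beyond $n!$.

**Proposition 3.4.** *Let $n\ge3$ and $M\ge1$. Every $n$-player game with payoffs in $\{0,\dots,M\}$ has a NE in which each probability is a root of a nonzero integer polynomial $P$ with*
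$$\|P\|\le\big((2n)^nM\big)^{n!}.$$
*The nonzero probabilities of this NE are at least $((2n)^nM)^{-n!}$. For $M\le2$ they are at least $2^{-(n+2)!}$.*

*Proof.* Expanding the expectation that defines $f_i$ shows that $f_i$ has integer coefficients and $\|f_i\|\le3^{n-1}M$. Put
$$F_i(s,x)=f_i(x)+s\prod_{j=1}^n(x_j+i).$$
Then $\|F_i\|\le B:=3^{n-1}M+(n+1)^n$.

For $s>0$, consider the map that sends each $x_i$ to the point of $[0,1]$ nearest to $x_i+F_i(s,x)$. By Brouwer's theorem it has a fixed point $x^s$. This point satisfies (1) with $F_i(s,\cdot)$ in place of $f_i$.

Choose a sequence $s\to0$ along which $x^s$ converges to a point $x$, the set $S=\{i:0<x_i^s<1\}$ is constant, and the coordinates outside $S$ are constant. By continuity $x$ satisfies (1), so $x$ is a NE.

The claim is trivial for probabilities $0$ and $1$. Fix $l$ with $0<x_l<1$. Then $l\in S$. Let $r=|S|$. Substitute the constant values for the coordinates outside $S$, and rename the $l$-th variable $y$. The $F_i$ with $i\in S$ become $r$ multilinear polynomials in the remaining $r-1$ variables, with coefficients in $\mathbb Z[s,y]$. Let $R(s,y)$ be their $r!\times r!$ determinant from Section 2.1.

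The norms of the entries in each column sum to at most $B$, and each entry has degree at most $1$ in $y$. So $\|R\|\le B^{r!}$ and $\deg_yR\le r!$.

The coefficient of $s^{r!}$ in $R$ is the corresponding determinant for the polynomials
$$\kappa_i\,(y+i)\prod_{j\in S\setminus\{l\}}(x_j+i)\qquad(i\in S),$$
where the $\kappa_i$ are positive integers. By Lemma 2.2(b) it is nonzero at $y=0$. We may therefore write $R=s^eR_1(s,y)$ with $P(y):=R_1(0,y)\ne0$.

By Lemma 2.2(a), $R_1(s,x_l^s)=0$ along our sequence. In the limit, $P(x_l)=0$. Then $1-x_l$ is a root of $P(1-y)$, and both polynomials have norm at most $(2B)^{n!}$. For $n\ge3$,
$$2B\le3(n+1)^nM\le(2n)^nM .$$
The lower bounds follow from (2) and from $\log(2(2n)^n)\le1+n^2\le(n+1)(n+2)$. ∎

## 4. One hundred players and up

The payoffs of $\Gamma_m(2^{-m})$ can be taken to be integers with $O(m^2\log m)$ bits. We now show that $O(\log m)$ extra players can supply numbers of this size to a win-lose game.

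The building block is a ratio version of the mimicking gadgets of Vigeral and Viossat (2016) and Orzech and Rinard (2025).

**Definition 4.1.** Let $a,b$ be two players, and let $E,F$ be events determined by the actions of the other players. Write $p=\Pr(E)$ and $q=\Pr(F)$. We call $(a,b)$ an *$(E,F)$-pair* if
$$f_a=p(1-x_b)-qx_b,\qquad f_b=qx_a-p(1-x_a).$$

At pure profiles these advantages lie in $\{-1,0,1\}$, so they define win-lose payoffs.

**Lemma 4.2.** *In any NE with $p+q>0$ we have $x_a=p/(p+q)$. If $p,q>0$, then both $a$ and $b$ mix with odds $p/q$.*

*Proof.* Let $\varphi=p/(p+q)$. Then $f_a=(p+q)(\varphi-x_b)$ and $f_b=(p+q)(x_a-\varphi)$. If $x_a>\varphi$, then $x_b=1>\varphi$ and so $x_a=0$. If $x_a<\varphi$, then $x_b=0<\varphi$ and so $x_a=1$. Both are contradictions, so $x_a=\varphi$. If $p,q>0$, then $a$ mixes, so $f_a=0$ and $x_b=\varphi$. ∎

For $\ell\ge1$, define the win-lose game $Z_\ell$ in two stages.

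*The seed* consists of seven pairs $(a_0,b_0),\dots,(a_6,b_6)$. For pairs $1,\dots,6$, the event $E$ is "$a_0$ plays $0$". For pair $0$, it is "not all of $a_1,\dots,a_6$ play $0$". In each case $F$ is the complement of $E$.

*The ladder* consists of further pairs, each watching one earlier pair. For each of them, $F$ is "both watched players play $1$". For a *squaring* pair, $E$ is "both watched players play $0$". For a *doubling* pair, $E$ is "the watched players play different actions". Starting from $(a_0,b_0)$, attach a chain of $\ell-1$ squaring pairs. Starting again from $(a_0,b_0)$, attach one doubling pair followed by a chain of $\ell-1$ squaring pairs.

In total $Z_\ell$ has $4\ell+12$ players. Let $T=2^{\ell-1}$.

**Lemma 4.3.** *$Z_\ell$ has a unique NE. It is fully mixed and its probabilities are all irradical. Moreover, there is a $\rho>0$ with the following property. For all integers $c,e$ with $|c|<2^T$ and $0\le e<T$, some $\{-1,0,1\}$-valued function $\theta_{c,e}$ of the pure profile has expectation $\rho\,c\,\alpha^e$ in this NE.*

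*Proof.* In any NE, Lemma 4.2 gives $x_{a_1}=\dots=x_{a_6}=x_{a_0}$ and $x_{a_0}=1-x_{a_0}^6$. So $x_{a_0}=\xi$. By the same lemma, all 14 seed players have odds $\alpha$.

If both watched players have odds $y$, then a squaring pair has odds $y^2$ and a doubling pair has odds $2y$. So $(a_0,b_0)$ and the ladder form $2\ell$ pairs with odds
$$\alpha^{2^j}\quad\text{and}\quad(2\alpha)^{2^j}\qquad(0\le j<\ell).$$
These numbers are irradical, which proves the first two claims.

Choose one player from each of these $2\ell$ pairs. Their actions encode two integers $I,J\in\{0,\dots,2^\ell-1\}$. Bit $j$ of $I$ is $1$ exactly when the chosen player with odds $\alpha^{2^j}$ plays $0$, and $J$ is defined likewise from the odds $(2\alpha)^{2^j}$. By independence there is a $\rho_0>0$ such that
$$\Pr(I=u,\ J=v)=\rho_0\,\alpha^{u+v}2^v\qquad(0\le u,v<2^\ell).$$
Let $\theta_{c,e}=\operatorname{sign}(c)$ if $I+J=T+e$ and bit $J$ of $|c|$ is $1$. Otherwise let $\theta_{c,e}=0$.

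Each nonzero bit of $|c|$ has a position $v<T$, and then $u=T+e-v$ lies in $\{0,\dots,2^\ell-1\}$. Summing over these bits, the expectation is $\rho_0\alpha^{T+e}c$. Take $\rho=\rho_0\alpha^T$. ∎

The factor $\alpha^e$ lets us rescale the odds of chosen players. We use it to make every probability irradical.

**Lemma 4.4.** *Let $\Gamma$ be a game with $m$ players, $3\le m\le T$, and payoffs in $\{0,\dots,2^T-1\}$. Suppose it has a unique NE, which is fully mixed with odds $y_1,\dots,y_m$. Then there is a win-lose game with $m+4\ell+12$ players that has a unique NE. This NE is fully mixed, its probabilities are all irradical, and each player $j\le m$ has odds $y_j$ or $\alpha y_j$.*

*Proof.* By Proposition 3.4 each $y_j$ is algebraic. Let $\sigma_j=0$ if $y_j$ is irradical, and $\sigma_j=1$ otherwise. In both cases $\alpha^{\sigma_j}y_j$ is irradical.

The new game consists of players $1,\dots,m$ and the players of $Z_\ell$. The latter keep their payoffs, so in every NE they play the NE of $Z_\ell$.

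Fix $i\le m$ and a pure profile $s$ of the other players of $\Gamma$. Let $c_i(s)$ be the advantage of $i$ at $s$ in $\Gamma$, and let
$$e_i(s)=\sum_{j\ne i:\ s_j=1}\sigma_j<T .$$
In the new game, define the advantage of $i$ at $s$ to be $\theta_{c_i(s),e_i(s)}$, evaluated at the pure profile of $Z_\ell$. This gives win-lose payoffs.

Put
$$d_j=x_j+\alpha^{\sigma_j}(1-x_j)>0,\qquad\tilde x_j=x_j/d_j .$$
When $Z_\ell$ is in equilibrium, the expected advantage of $i$ is
$$\rho\sum_sc_i(s)\prod_{j\ne i:\ s_j=0}x_j\prod_{j\ne i:\ s_j=1}\alpha^{\sigma_j}(1-x_j)\ =\ \rho\Big(\prod_{j\ne i}d_j\Big)f_i^\Gamma(\tilde x).$$
Each map $x_j\mapsto\tilde x_j$ is a bijection of $[0,1]$ that fixes $0$ and $1$. By Lemma 2.1, players $1,\dots,m$ all play best responses exactly when $\tilde x$ is the NE of $\Gamma$. This determines $x$, and player $j$ then has odds $\alpha^{\sigma_j}y_j$. ∎

We can now define the main games. For $n\ge100$ let
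$$\ell=\lceil3\log n\rceil,\qquad m=n-4\ell-12 .$$
The function $h$ is nondecreasing for $n\ge100$, and $m\ge h(n)\ge h(100)=4$. Let $W_n$ be the game obtained by applying Lemma 4.4 to the integer version of $\Gamma_m(2^{-m})$ from Proposition 3.3.

**Proposition 4.5.** *For every $n\ge100$, $W_n$ is an $n$-player win-lose game with a unique NE $x$. This NE is fully mixed, its probabilities are all irradical, and*
$$x_1<2^{-h(n)!}.$$

*Proof.* We first check that Lemma 4.4 applies. We have $T\ge n^3/2\ge m$. The payoffs are at most $C_m2^m$, and for $n\ge100$,
$$\log(C_m2^m)\le n^2\big(2\log(20n)+1\big)<n^3/2\le T .$$
Proposition 3.3 supplies the remaining hypotheses.

In the NE of $\Gamma_m(2^{-m})$, player 1 plays $0$ with probability at most $\frac1{30}2^{-m!}$. So $y_1\le\frac1{15}2^{-m!}$. A probability is at most the corresponding odds, so in $W_n$,
$$x_1\le\alpha y_1<2^{-m!}\le2^{-h(n)!}. \qquad∎$$

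The bits $\sigma_j$ are the only part of $W_n$ not given by a formula. Setting them all to $0$ yields a fully explicit game with all the properties above, except possibly irradicality.

**Proposition 4.6.** *Let $n\ge100$, and let $x_1$ be as in Proposition 4.5.*

*(a) Every nonzero integer polynomial with root $x_1$ has a coefficient of absolute value at least $2^{h(n)!}$.*

*(b) An algorithm that samples exactly from $(x_1,1-x_1)$ using independent fair bits reads more than $h(n)!$ bits in every run that outputs action $0$.*

*(c) Some $(n+1)$-player win-lose game has a unique NE and a profile at $\ell_\infty$ distance $1$ from it in which no player can gain $2^{-h(n)!}$ by deviating.*

*Proof.* (a) We may assume that the constant term is nonzero. If the integer $H$ bounds the absolute values of the coefficients, then $1\le Hx_1/(1-x_1)$. So $H>2^{h(n)!}-1$.

(b) A run that reads $d$ bits has probability $2^{-d}$. If it outputs $0$, then $2^{-d}\le x_1$.

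(c) Add to $W_n$ a player with advantage $f_{n+1}=x_1$ who affects nobody else. The unique NE has $x_{n+1}=1$. After changing this coordinate to $0$, only the new player can gain, and by at most $x_1$. ∎

## 5. Many players with rare actions

Copying the strategy of player 1 gives more players a rare action, but leaves fewer players to make it rare.

**Proposition 5.1.** *Let $k\ge1$ and $r=n-k\ge100$. There is an $n$-player win-lose game whose unique NE is fully mixed, has only irradical probabilities, and satisfies $x_j<2^{-h(r)!}$ for at least $k$ players $j$.*

*Proof.* Choose $r'\in\{r,r+1\}$ so that $n-r'$ is even. Add $(n-r')/2$ pairs to $W_{r'}$, each with $E$ the event "player 1 plays $0$" and $F$ its complement. The original players keep their payoffs. By Lemma 4.2, every new player $j$ has $x_j=x_1$ in every NE. So $n-r'+1\ge k$ players satisfy $x_j<2^{-h(r')!}\le2^{-h(r)!}$. ∎

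This loss cannot be avoided.

**Proposition 5.2.** *Let $x$ be the unique NE of an $n$-player game with payoffs in $\{0,\dots,M\}$, $M\ge1$, and suppose $x$ is fully mixed. Let $K$ be a nonempty set of players with $r=n-|K|\ge2$. Then*
$$\max_{j\in K}\min\{x_j,1-x_j\}\ \ge\ \big(16nM^2(18r)^r\big)^{-r(4r)^r}.$$

*Proof.* Call the left side $\eta$, and write the right side as $A^{-D}$ with $A=16nM^2(18r)^r$ and $D=r(4r)^r$.

Round the coordinates of $x$ in $K$ to a nearest point $s\in\{0,1\}^K$. For $z\in[0,1]^r$ put
$$g(z)=\sum_{i=1}^nf_i(z,s)^2 .$$
A zero of $g$ would give a NE $(z,s)$ different from $x$. So $g>0$ on $[0,1]^r$. The polynomial $g$ has integer coefficients, degree at most $2r$, and $\|g\|\le n9^rM^2$. Lemma 2.3, with $d=2r$ and $H=n9^rM^2$, gives $g\ge A^{-D}$ on the cube.

On the other hand, every $f_i$ vanishes at $x$ and is $2M$-Lipschitz in each coordinate on $[0,1]^n$. Taking $z$ to be the coordinates of $x$ outside $K$, we get
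$$g(z)\le n(2Mn\eta)^2\le A^3\eta^2 .$$
So $\eta^2\ge A^{-D-3}\ge A^{-2D}$. ∎

For win-lose games, Proposition 5.2 gives $\log\log(1/\eta)\le r\log r+O(r+\log\log n)$. Since $\log(h(r)!)=r\log r-O(r)$, Proposition 5.1 matches this up to $O(r)$ whenever $r\ge\max\{100,\log\log n\}$.
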